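# Optimal convergence rates for functional copula Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal convergence rate for the correlation operator of the functional copula Gaussian graphical model of Solea and Li. Suppose the latent correlations have smoothness $\beta>1/2$. Under regularity conditions on the scores and eigenvalues, their ranked-score estimator attains the rate $n^{-\beta/(2\beta+1)}+(\log p/n)^{1/2}$ in operator norm, simultaneously over all pairs of vertices. The number $p$ of vertices may grow exponentially in a power of the sample size $n$. The earlier rate, for fixed $p$ and eigenvalues $r^{-a}$, was at best $n^{-\beta/(2\beta+3a+7)}$. A matching lower bound holds even for Gaussian data with known eigenfunctions. We also estimate the precision operator and recover the graph when $p$ exceeds $n$.

**Keywords:** Correlation operator; High-dimensional functional data; Karhunen–Loève expansion; Minimax rate; Relative rank; Spearman's rho.

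## 1 Introduction

Graphical models with a random function at each vertex describe networks such as those underlying EEG and fMRI recordings. High-dimensional theory for Gaussian functions was developed by Qiao, Guo, and James (2019) and Waghmare, Masak, and Panaretos (2025), among others. Non-Gaussian approaches include the additive model of Solea and Dette (2022) and the dimension reduction method of Kim and Li (2026). Li, Yan, and Zhang (2026) recently obtained minimax rates for an exponential-family model whose reference covariance operators are known.

This paper concerns the functional copula Gaussian graphical model (FCGGM) of Solea and Li (2022), which extends the models of Liu, Lafferty, and Wasserman (2009) and Xue and Zou (2012). In the FCGGM the Karhunen–Loève scores become jointly Gaussian after unknown monotone transformations. Solea and Li estimate the latent correlation operator from the ranks of $m$ estimated scores per vertex. For fixed $p$, their main result (Theorem 4) gives the operator-norm rate

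$$m^2n^{-1/2}+m^2\omega_m^{-3/2}n^{-1/2+\alpha}+m^{-\beta}.\tag{1.1}$$

Here $\omega_m$ is the smallest of the first $m$ eigenvalue gaps, $m^{-\beta}$ is the truncation error, and $\alpha>0$ reflects a moment condition. Their Theorem 5 replaces $n^\alpha$ by a power of $\log n$ under exponential moments. They leave growing $p$ open, and we know of no later improvement.

We show that, for eigenvalues with polynomial or exponential decay and standardized scores with bounded densities and suitable moments, the same estimator has the rate

$$\{(m+\log p)/n\}^{1/2}+m^{-\beta},\tag{1.2}$$

uniformly over pairs of vertices. No eigenvalue gap appears, and for light-tailed scores $m$ may be as large as $n^{1/2}$ up to a power of $\log(np)$. For $\beta>1/2$, the best choice of $m$ makes (1.2) minimax optimal, with no logarithmic loss.

For directly observed variables, operator-norm bounds on rank correlation matrices were given by Mitra and Zhang (2014) and Wegkamp and Zhao (2016). Rank correlations of estimated scores were also studied by Huang and Ruppert (2019), for classification. Two difficulties stand between these results and (1.2).

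First, the $r$th estimated score typically has error of order $r/\sqrt n$, which can be far larger than (1.2). We show that this error reaches the population rank correlations only after being damped by the latent correlations. The argument combines relative perturbation bounds in the style of Jirak and Wahl (2023) with the chaos expansion of Gaussian conditional expectations (Janson, 1997).

Second, the eigenfunctions and the ranks come from the same sample. We therefore bound the rank statistics uniformly over all plausible perturbations of the scores. This involves a residual empirical process of growing dimension (compare Mammen, 1996), and the separate treatment of large observations used for covariance matrices by Adamczak et al. (2010).

Sections 2 and 3 describe the model and the estimators. Section 4 gives the rates and the lower bound, and Section 5 concludes. All proofs are in the Supplementary Material, which follows the references.

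## 2 Functional copula Gaussian graphical models

For $i=1,\dots,p$, let $X^i$ be a square-integrable random element of a separable Hilbert space $\mathcal H_i$, with Karhunen–Loève expansion

$$X^i-EX^i=\sum_{r\ge1}(\lambda_r^i)^{1/2}\xi_r^i\phi_r^i,\qquad \lambda_1^i>\lambda_2^i>\dots>0 .$$

Suppose $\xi_r^i$ has a continuous distribution function $F_r^i$. Define the ranked scores $\rho_r^i=F_r^i(\xi_r^i)$ and the normal scores $\eta_r^i=\Phi^{-1}(\rho_r^i)$.

**Definition 1** (Solea and Li, 2022). *$X=(X^1,\dots,X^p)$ is copula Gaussian if the $\eta_r^i$ are jointly Gaussian and, for each $i$, the variables $\eta_1^i,\eta_2^i,\dots$ are independent.*

We assume this throughout. Let $c_{rt}^{ij}=E(\eta_r^i\eta_t^j)$. The correlation operator $R=\{R_{ij}\}$ has blocks

$$R_{ii}=I,\qquad R_{ij}=\sum_{r,t}c_{rt}^{ij}\,\phi_r^i\otimes\phi_t^j\quad(i\ne j).$$

Write $R_{ij}^{(k)}$ for the sum restricted to $r,t\le k$. When $R$ has a bounded inverse $\Theta$, called the precision operator, the edge set is $\mathsf E=\{(i,j):i\ne j,\ \Theta_{ij}\ne0\}$. Its interpretation through conditional independence is given in Solea and Li (2022, Section 3). The latent correlations are recovered from the ranked scores by the identity (Kruskal, 1958)

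$$c_{rt}^{ij}=2\sin\{(\pi/6)\operatorname{corr}(\rho_r^i,\rho_t^j)\}.\tag{2.1}$$

For operators and matrices, $\|\cdot\|$ is the operator norm. For block operators, put $\|A\|_{\max}=\max_{i,j}\|A_{ij}\|$ and $\|A\|_1=\max_j\sum_i\|A_{ij}\|$.

## 3 Estimation

### 3.1 The ranked-score estimator

Let $X_1,\dots,X_n$ be independent copies of $X$, and let $E_n$, $\operatorname{cov}_n$ and $\operatorname{corr}_n$ denote sample moments. Let $\hat\phi_1^i,\dots,\hat\phi_m^i$ be the leading eigenfunctions of the sample covariance operator of $X^i$. Put

$$\hat\rho_{ur}^i=n^{-1}\{\text{rank of }\langle X_u^i,\hat\phi_r^i\rangle\text{ in the sample}-1/2\},$$

with midranks for ties. The estimator of Solea and Li is, for $i\neq j$,

$$\hat R_{ij}=\sum_{r,t\le m}\hat c_{rt}^{ij}\,\hat\phi_r^i\otimes\hat\phi_t^j,\qquad \hat c_{rt}^{ij}=2\sin\{(\pi/6)\operatorname{corr}_n(\hat\rho_r^i,\hat\rho_t^j)\}.$$

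It does not depend on the signs of the $\hat\phi_r^i$. We set $\hat R_{ii}=I$.

### 3.2 The precision operator

For fixed $p$ one can invert $\hat R$. For large $p$ we use a block version of the program of Cai, Liu, and Luo (2011). Let $\hat P$ be the block-diagonal projection onto the spans of $\hat\phi_1^i,\dots,\hat\phi_m^i$. For a tuning constant $t_n$, let $\hat\Theta$ solve the finite-dimensional convex problem

$$\text{minimize }\|A\|_1\quad\text{subject to}\quad \|\hat RA-I\|_{\max}\le t_n,\quad A=\hat PA\hat P+I-\hat P .$$

For a threshold $s_n$, put $\hat{\mathsf E}=\{(i,j):i\ne j,\ \|\hat\Theta_{ij}\|>s_n\}$.

## 4 Consistency and convergence rates

We write $a_n\prec b_n$ if $a_n/b_n\to0$. Fix constants $K\ge1$ and $\beta>0$.

**Assumption 1.** *For all $i\ne j$ and $k\ge1$, $\|R_{ij}-R_{ij}^{(k)}\|\le Kk^{-\beta}$.*

This is weaker than the bound $\{\sum_{\max(r,t)>k}(c_{rt}^{ij})^2\}^{1/2}\le Kk^{-\beta}$, which is how we read the smoothness condition behind (1.1). As printed, that condition sums over $\min(r,t)>k$. Such a sum cannot control the truncation error, because it vanishes whenever only the $c_{1t}^{ij}$ are nonzero. We do not need the further condition $\sum_{r,t}|c_{rt}^{ij}|<\infty$ used for (1.1).

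**Assumption 2.** *Every $\xi_r^i$ has a density bounded by $K$.*

This is not among the stated hypotheses of (1.1). The next proposition shows that some such restriction must be added to them, since otherwise the estimator has no rate at all.

**Proposition 1.** *Let $a_n\to0$. There is a copula Gaussian $(X^1,X^2)$ such that, for every sequence $m=m_n\geq 1$,*
$$\limsup_n P(\|\hat R_{12}-R_{12}\|>a_n)=1.$$
*It has $\lambda_r^i=r^{-2}$, the only nonzero $c_{rt}^{12}$ is $c_{11}^{12}=1/2$, the score $\xi_1^1$ is bounded, and all other scores are normal.*

Let $\omega_m=\min\{\lambda_r^i-\lambda_{r+1}^i:r\le m,\ i\le p\}$. A short argument already replaces the factor $m^2n^\alpha$ in (1.1) by $\{\log(2m)\}^{1/2}$, under a weaker moment condition.

**Theorem 1.** *Suppose $p$ is fixed, Assumptions 1 and 2 hold, and $E\|X^i\|^4<\infty$ for all $i$. If $a_n=\omega_m^{-3/2}\{\log(2m)/n\}^{1/2}\to0$, then $\|\hat R-R\|_{\max}=O_P(a_n+m^{-\beta})$.*

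To remove $\omega_m$ we measure moments and gaps on a relative scale. Let $\nu_q=\sup_{i,r}(E|\xi_r^i|^q)^{1/q}$, $\ell=\log(np)$, and

$$\kappa_k=1+\max_{i\le p,\ r\le k}\ \sum_{s\ne r}\frac{\lambda_s^i}{|\lambda_r^i-\lambda_s^i|},\qquad \Gamma_m=\sum_{k=0}^{\lceil\log_2m\rceil}2^{-k\beta}\kappa_{2^k\wedge m}.$$

Up to a constant factor, $\kappa_k$ is the largest of the first $k$ relative ranks of Jirak and Wahl (2023). Note that $\kappa_k\ge k$. The following is our main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\nu_4\le K$. There are $c_0,C>0$, depending only on $K$ and $\beta$, with the following property. If $n\ge3$, $q\ge4$, $\tau\ge1$ and*

$$\tau(\tau+\kappa_m)\,\ell^4\le c_0\sqrt n,\tag{4.1}$$

*then, with probability at least $1-C/n-2np\kappa_m(\nu_q/\tau)^q$,*

$$\|\hat R-R\|_{\max}\le C\left\{\sqrt{\frac mn}+\Gamma_m\sqrt{\frac{\ell}{n}}+m^{-\beta}\right\}.\tag{4.2}$$

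The number $\tau$ is a truncation level in the proof, and the estimator does not use it. The first term of (4.2) is the usual error of an $m\times m$ correlation matrix, and the last is the truncation error. The eigenvalues enter the bound only through $\Gamma_m$, in which the difficulty of estimating the first $2^k$ eigenfunctions is discounted by $2^{-k\beta}$. For the usual spectra, this discount removes them from the rate.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\kappa_k\le Kk\log(2k)$ for all $k$, and one of the following holds:*

1. *for some $\theta\ge0$, $\nu_q\le Kq^\theta$ for all $q\ge4$, and $m\,\ell^{2\theta+5}\prec\sqrt n$;*
2. *$p$ is fixed, $\nu_q\le K$ for some $q>4$, and $m\le n^d$ with $d<\min\{(q-2)/(2q+2),\ q/4-1\}$.*

*Then, uniformly over such distributions,*

$$\|\hat R-R\|_{\max}=O_P\big[\{(m+\log p)/n\}^{1/2}+m^{-\beta}\big].$$

The choice $m\asymp n^{1/(2\beta+1)}$ gives the rate

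$$r_n=n^{-\beta/(2\beta+1)}+(\log p/n)^{1/2}.$$

In case 1 this choice is allowed for every $\beta>1/2$, provided $\log p\prec n^{(2\beta-1)/\{(4\beta+2)(2\theta+5)\}}$. In case 2 it is allowed for every $\beta>1/2$ once $q$ is large enough. For instance, five moments suffice when $\beta>3/2$.

**Example 1.** Suppose that, uniformly in $i$, $\lambda_r-\lambda_{r+1}\ge c\lambda_r/r$ and $\sum_{s>r}\lambda_s\le Cr\lambda_r$. This covers $\lambda_r=r^{-a}$ with $a>1$, and $\lambda_r=e^{-ar}$ with $a>0$. For $s>r$ we have $1-\lambda_s/\lambda_r\ge c'(s-r)/s$. Hence $\lambda_s/|\lambda_r-\lambda_s|$ is $O(r/|r-s|)$ for $s\le2r$ and $O(\lambda_s/\lambda_r)$ for $s>2r$. It follows that $\kappa_k=O\{k\log(2k)\}$.

If $\lambda_r=r^{-a}$, then $\omega_m\asymp m^{-a-1}$. No choice of $m$ makes (1.1) of smaller order than $n^{-\beta/(2\beta+3a+7)}$, even with $\alpha=0$. For $a=\beta=2$ this is $n^{-2/17}$, whereas Corollary 1 gives $n^{-2/5}$. $\square$

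Next we show that $r_n$ cannot be improved. Fix any eigenvalues and eigenfunctions. Let $\mathcal P$ be the class of centered Gaussian laws with these eigenpairs such that $\|\Theta\|_1\le2$ and, for all $i\ne j$ and $k\geq 1$,

$$\sum_{r,t}|c_{rt}^{ij}|\le1,\qquad\sum_{\max(r,t)>k}(c_{rt}^{ij})^2\le k^{-2\beta}.$$

**Theorem 3.** *Let $\beta\ge1/2$. There is $c>0$ such that, for all large $n$ and $2\le p\le e^n$,*

$$\inf_{\tilde R}\ \sup_{P\in\mathcal P}P(\|\tilde R-R\|_{\max}\ge c\,r_n)\ge c,$$

*where the infimum is over all estimators. The same holds for estimating $\Theta$.*

Thus, for $\beta>1/2$, not knowing the eigenfunctions and the marginal transformations costs at most a constant factor. Finally, we turn to the precision operator and the graph.

**Theorem 4.** *Suppose $R$ has a bounded inverse with $\|\Theta\|_1\le M$, where $M\ge1$. Let $b_n$ be the right-hand side of (4.2), and take $t_n\ge Mb_n$. On the event (4.2),*

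$$\|\hat\Theta-\Theta\|_{\max}\le3Mt_n .$$

*If also $3Mt_n\le s_n<\min_{(i,j)\in\mathsf E}\|\Theta_{ij}\|/2$, then $\hat{\mathsf E}=\mathsf E$ on that event.*

When $M$ is bounded and $t_n\asymp b_n\asymp r_n$, the rate for $\hat\Theta$ matches Theorem 3. For fixed $p$, the plain inverse $\hat R^{-1}$ has the rates of Theorem 1 and Corollary 1 as well, because $\hat R^{-1}-\Theta=\hat R^{-1}(R-\hat R)\Theta$.

## 5 Discussion

The ranked-score estimator is rate optimal as originally proposed, without sample splitting or smoothing of the ranks. The reason is that poorly estimated scores carry little latent correlation.

Several questions remain. For $\beta\le1/2$, case 1 of Corollary 1 gives $n^{-\beta/2}$ up to a power of $\log(np)$, and we do not claim that this is optimal. Assumption 2 excludes scores such as the cube of a normal variable, and we have not determined the rate for those. The best $m$ depends on $\beta$, so a data-driven choice would be useful. Lastly, like Solea and Li, we have assumed that the curves are fully observed.

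---

# Supplementary Material

## S1 Preliminaries

We take $EX^i=0$ without loss of generality. Constants $C$ depend only on $K$ and $\beta$. "With high probability" means outside an event of probability at most $C(np)^{-4}$. All suprema below can be restricted to countable dense sets. The variables $e_1,\dots,e_n$ are independent random signs.

We use the following standard results.

**(T1) Talagrand's inequality** (Klein and Rio, 2005). Let $Z=\sup_f|n^{-1}\sum_uf_u(Y_u)|$, where the $Y_u$ are independent and each $f_u(Y_u)$ is centered, bounded by $L$, and has variance at most $\sigma^2$. With probability at least $1-e^{-t}$, $Z\le2EZ+C(\sigma\sqrt{t/n}+Lt/n)$.

**(T2) Bounded differences and Efron–Stein** (Boucheron et al., 2013). Let $Z$ be a function of independent variables. If changing the $a$th variable changes $Z$ by at most $c_a$, then $P(Z-EZ>x)\le\exp(-2x^2/\sum c_a^2)$. In general, $\operatorname{var}Z\le\sum_aE(Z-E^aZ)^2$, where $E^a$ integrates out the $a$th variable.

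**(T3) Symmetrization and contraction** (Ledoux and Talagrand, 1991). The expected supremum of a centered sum of independent terms is at most twice that of the sum with random signs. If the $\varphi_u$ are $L$-Lipschitz and vanish at 0, then $E\sup_{x\in T}|\sum e_u\varphi_u(x_u)|\le2L\,E\sup_{x\in T}|\sum e_ux_u|$.

**(T4) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). In a seminorm $\|\cdot\|_*$, the Euclidean unit ball is covered by at most $\exp\{C(E\|g\|_*/h)^2\}$ balls of radius $h$, where $g$ is standard Gaussian.

**(T5) Sample covariances** (Vershynin, 2018, Chapter 4). Let $G,G'\in\mathbb R^m$ be centered random vectors, each with independent coordinates in $[-1,1]$. If $m+t\le n$, then $\|(E_n-E)GG'^\top\|\le C\sqrt{(m+t)/n}$ with probability at least $1-2e^{-t}$.

We also use two elementary facts. The unit sphere of $\mathbb R^m$ has a $1/2$-net with at most $5^m$ points. A matrix whose absolute row and column sums are at most $x$ has norm at most $x$.

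**Lemma S1.** *Let $F$ be a continuous distribution function, and $\hat F$ the empirical distribution function of any $y_1,\dots,y_n$. With $\hat\rho_u=\{\hat F(y_u)+\hat F(y_u-)\}/2$,*

$$n^{-1}\sum_u\{\hat\rho_u-F(y_u)\}^2\le\int(\hat F-F)^2\,dF .$$

*Proof.* The function $(\hat F-F)^3/3$ vanishes at $\pm\infty$. Its total continuous decrease, $\int(\hat F-F)^2dF$, therefore equals the sum of its jumps. A jump of $\hat F-F$ from $d-x/2$ to $d+x/2$ contributes $xd^2+x^3/12$ to that sum, and $xd^2$ to the left-hand side. $\square$

For a pair $i\ne j$, let $\mathbf c=(c_{rt}^{ij})$, and let $\mathbf c_m$ be its leading $m\times m$ block. Let $S$ and $\hat S$ be the $m\times m$ matrices with entries $\operatorname{corr}(\rho_r^i,\rho_t^j)$ and $\operatorname{corr}_n(\hat\rho_r^i,\hat\rho_t^j)$. Both $\mathbf c$ and $S$ have norm at most 1, being cross-covariances of orthonormal systems. Define isometries $\Psi_ix=\sum_{r\le m}x_r\phi_r^i$ and $\hat\Psi_ix=\sum_{r\le m}x_r\hat\phi_r^i$. Let $\hat{\mathbf G}^i$ be the $n\times m$ matrix $(\hat\rho_{ur}^i-1/2)$. Its columns have mean zero.

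**Lemma S2.** *If $\|\hat S\|\le C$, then*

$$\|\hat R_{ij}-R_{ij}\|\le C'\|\hat S-S\|+\|(\hat\Psi_i-\Psi_i)\mathbf c_m\|+\|(\hat\Psi_j-\Psi_j)\mathbf c_m^\top\|+Km^{-\beta}.$$

*Proof.* The entrywise product satisfies $\|A\circ B\|\le\|A\|\|B\|$, since it is a submatrix of $A\otimes B$. Expanding the sine in (2.1) in its power series gives

$$\|\hat{\mathbf c}-\mathbf c_m\|\le(\pi/3)\cosh\{(\pi/6)\max(\|\hat S\|,1)\}\,\|\hat S-S\| .$$

Now compare $\hat R_{ij}=\hat\Psi_i\hat{\mathbf c}\hat\Psi_j^*$ with $R_{ij}^{(m)}=\Psi_i\mathbf c_m\Psi_j^*$ one factor at a time, and use Assumption 1. $\square$

## S2 Proof of Theorem 1

Fix a vertex, drop its superscript, and let $\Sigma$ and $\hat\Sigma$ be its true and sample covariance operators. Then $\|\hat\Sigma-\Sigma\|=O_P(n^{-1/2})$. With suitable signs, $\|\hat\phi_r-\phi_r\|\le2\sqrt2\|\hat\Sigma-\Sigma\|/\omega_m$ for $r\le m$ (Bosq, 2000, Lemma 4.3).

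Since $\lambda_r\ge(m-r+1)\omega_m$, we have $m\le\lambda_1/\omega_m$ and $\sum_{r\le m}\lambda_r^{-1}\le(1+\log m)/\omega_m$. Put $Y_{ur}=\lambda_r^{-1/2}\langle X_u,\hat\phi_r\rangle$ and $\|x\|_n^2=n^{-1}\sum_ux_u^2$. The preceding bounds give

$$m/n=O(a_n^2),\qquad\|\hat\Psi-\Psi\|=O_P(a_n),\qquad\sum_{r\le m}\|Y_r-\xi_r\|_n^2=O_P(a_n^2).$$

Let $\rho_r^*$ be the vector of scaled ranks of the true scores. By Lemma S1, $E\|\rho_r^*-\rho_r\|_n^2\le1/(6n)$. Among permutations of the grid $\{(u-1/2)/n\}$, those ordered like $Y_r$ are closest to $F_r(Y_r)$, and $\hat\rho_r$ is an average of these. Hence $\|\hat\rho_r-F_r(Y_r)\|_n\le\|\rho_r^*-F_r(Y_r)\|_n$, and Assumption 2 gives

$$\|\hat\rho_r-\rho_r\|_n\le\|\rho_r^*-\rho_r\|_n+2K\|Y_r-\xi_r\|_n .$$

So $\sum_{r\le m}\|\hat\rho_r-\rho_r\|_n^2=O_P(a_n^2)$. By (T5), $n^{-1}\hat{\mathbf G}^{i\top}\hat{\mathbf G}^j$ is then within $O_P(a_n)$, in operator norm, of the covariance matrix of the true ranked scores. This includes $i=j$, so the sample variances are uniformly $1/12+O_P(a_n)$. Therefore $\|\hat S-S\|=O_P(a_n)$, and Lemma S2 completes the proof. $\square$

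## S3 Proof of Theorem 2

Write $\kappa=\kappa_m$ and $\gamma=\{(m+\ell)/n\}^{1/2}$. We may assume $(\nu_q/\tau)^q\le1/n$, since otherwise the claim is empty. When only one vertex is involved, we drop its superscript and work in the closed span of its eigenfunctions.

### S3.1 The estimated eigenfunctions

This subsection is a variant of the perturbation analysis of Jirak and Wahl (2023), proved in the form needed here.

Partition $\mathbb N$ into consecutive blocks $J_1,\dots,J_N$. Each $s$ with $\lambda_s>\lambda_m/2$ is a block by itself, so $J_s=\{s\}$ for $s\le m$. Collect the other indices in order, closing a block as soon as its eigenvalues sum to more than $\lambda_m/2$. What remains is the last block. Then

$$N\le m+1+2\sum_{s>m}\lambda_s/\lambda_m\le2\kappa .$$

Let $\Pi_a$ be the projection onto the span of $\{\phi_s:s\in J_a\}$, and put

$$\Lambda_a=\sum_{s\in J_a}\lambda_s,\qquad\zeta_a=\Lambda_a^{-1/2}\Pi_aX,\qquad\bar\zeta_a=\zeta_a1(\|\zeta_a\|\le\tau).$$

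The $\zeta_a$ are independent and centered, with $E\|\zeta_a\|^2=1$. By Minkowski's inequality, $E\|\zeta_a\|^q\le\nu_q^q$ for every $q\ge 2$. For $a\le m$ we identify $\zeta_a$ with $\xi_a$.

For $r\le m$ and $a\ne r$, put

$$d_{ra}=\min_{s\in J_a}|\lambda_r-\lambda_s|,\qquad w_{ra}=\Lambda_a/d_{ra},\qquad v_{ra}=\lambda_r/d_{ra},$$

and set $w_{rr}=v_{rr}=0$. Then $v_{ra}=w_{ar}$ for $a\le m$. Moreover, for all $a$ and all $r,k\le m$,

$$\sum_aw_{ra}\le2\kappa_r,\qquad\sum_{r\le k}v_{ra}\le\kappa_k,\qquad w_{ra}\le1+v_{ra},\qquad\sum_{r\le k}w_{ra}\le2\kappa_k.\tag{S.1}$$

The first inequality holds because $d_{ra}\ge\lambda_r/2$ for the collected blocks. The second follows from the definition of $\kappa_k$ if $a\le k$. If $a>k$, the sum is at most

$$\sum_{r<k}\frac{\lambda_r}{\lambda_r-\lambda_k}+1+\frac{\lambda_{k+1}}{\lambda_k-\lambda_{k+1}}\le\kappa_k .$$

The third follows from $\lambda_s\le|\lambda_r-\lambda_s|+\lambda_r$ for singletons, and from $\Lambda_a\le\lambda_m$ for collected blocks. The fourth follows from the second and third, since $k\le\kappa_k$.

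Let $W_{aa'}=\operatorname{cov}_n(\zeta_a,\zeta_{a'})-\operatorname{cov}(\zeta_a,\zeta_{a'})$, so that $\Pi_a(\hat\Sigma-\Sigma)\Pi_{a'}=(\Lambda_a\Lambda_{a'})^{1/2}W_{aa'}$.

**Lemma S3.** *Let $\epsilon=C_0\sqrt{\ell/n}$, with $C_0$ a large constant. There is an event $\Omega$, of probability at least $1-C/n-2np\kappa(\nu_q/\tau)^q$, on which the following hold at every vertex:*

1. *$\zeta_{ua}=\bar\zeta_{ua}$ for all $u$ and $a$;*
2. *$\|W_{aa'}\|_{\rm HS}\le\epsilon$ for all $a,a'$;*
3. *$\sum_{r\le m,\,r\ne s}W_{sr}^2\le C\gamma^2$ for all $s\le m$.*

*Proof.* Part 1 follows from Markov's inequality and a union bound. For the other parts we may then replace the sample by its truncated version. By Cauchy–Schwarz, truncation changes $E\zeta_a$ by at most $n^{-1/2}$, and $E(\zeta_a\otimes\zeta_{a'})$ by at most $Cn^{-1/2}$ in Hilbert–Schmidt norm.

Apply (T1), with $t=C\ell$, to the norms of $(E_n-E)\bar\zeta_a$ and $(E_n-E)(\bar\zeta_a\otimes\bar\zeta_{a'})$. The second moments are bounded, and $\tau^2\ell\le\sqrt n$. So all these norms are at most $C\sqrt{\ell/n}$ with high probability, which gives part 2.

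For part 3, consider the vector $(\bar\zeta_s\bar\zeta_r)_{r\le m,\,r\ne s}$. Its norm is at most $\sqrt m\,\tau^2$. By independence, its mean squared norm is at most $m$, and its second moment in any unit direction is at most 2. By (T1), its sample mean has norm at most $C\gamma$ with high probability. Centering adds at most $C\sqrt m\,\ell/n\le C\gamma$. $\square$

Put $\delta=8\epsilon\tau\kappa$. Taking $c_0$ small in (4.1), we have

$$\delta\ell^3\le1,\qquad8\kappa\epsilon\le1,\qquad\kappa\epsilon^2\le n^{-1/2}.\tag{S.2}$$

Let $\mathcal B_r$ be the set of $b=(b_a)_{a\le N}$ with $b_a\in\operatorname{ran}\Pi_a$ and $\|b_a\|\le4\epsilon w_{ra}$. In particular, the $r$th component is zero. Let $\mathcal B=\prod_{r\le m}\mathcal B_r$. For $B=(b_{ra})\in\mathcal B$, write $B_r$ for its $r$th row and $|B|_k$ for the matrix $(\|b_{ra}\|)_{r\le m,\,a\le k}$.

**Lemma S4.** *On $\Omega$, with suitable signs of the $\hat\phi_r$, there is $\hat B\in\mathcal B$ such that $\langle X_u,\hat\phi_r\rangle$ is a positive multiple, not depending on $u$, of $\xi_{ur}+\sum_a\langle\hat b_{ra},\bar\zeta_{ua}\rangle$. Moreover, for all $k\le m$ and unit $x\in\mathbb R^k$,*

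$$\big\||\hat B|_k\big\|\le C(\sqrt k\,\gamma+\epsilon\kappa_k),\tag{S.3}$$

$$\Big\|\sum_{r\le k}x_r(\hat\phi_r-\phi_r)\Big\|\le C\epsilon\kappa_k.\tag{S.4}$$

*Proof.* Let $g_r=\min_{s\ne r}|\lambda_r-\lambda_s|$ and $z=\lambda_r\pm g_r/2$. Since $\lambda_r/g_r\le\kappa$,

$$\big\||\Sigma-z|^{-1/2}(\hat\Sigma-\Sigma)|\Sigma-z|^{-1/2}\big\|_{\rm HS}\le2\epsilon\Big(\sum_aw_{ra}+\lambda_r/g_r\Big)\le6\kappa\epsilon<1 .$$

So $z$ is not an eigenvalue of $\Sigma+t(\hat\Sigma-\Sigma)$ for any $t\in[0,1]$. By continuity of the $r$th eigenvalue, $|\hat\lambda_r-\lambda_r|<g_r/2$.

Put $y_a=\Lambda_a^{1/2}\Pi_a\hat\phi_r$ and $T=\sum_{a\ne r}\|y_a\|$. The eigenvalue equation reads $(\hat\lambda_r-\Sigma)y_a=\Lambda_a\sum_{a'}W_{aa'}y_{a'}$. Hence

$$\|y_a\|\le2w_{ra}(\|W_{ar}\||y_r|+\epsilon T),\qquad a\ne r .$$

Summing over $a$ gives $T\le4\kappa\epsilon(|y_r|+T)$, so $T\le8\kappa\epsilon|y_r|$. Thus $y_r\ne0$, and we choose the sign that makes $y_r>0$. With $\hat b_{ra}=y_a/y_r$ for $a\ne r$,

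$$\|\hat b_{ra}\|\le2w_{ra}(\|W_{ar}\|+8\kappa\epsilon^2)\le4\epsilon w_{ra}.\tag{S.5}$$

The first claim follows from $\langle X_u,\hat\phi_r\rangle=\sum_a\langle\zeta_{ua},y_a\rangle$.

For $a\le k$ with $a\neq r$, (S.1), (S.2) and (S.5) give

$$\|\hat b_{ra}\|\le2|W_{ar}|+16n^{-1/2}+4\epsilon w_{ar}.$$

The first two terms form $m\times k$ matrices of Frobenius norm at most $C\sqrt k\,\gamma$, by Lemma S3. The third has row and column sums at most $8\epsilon\kappa_k$. This proves (S.3).

Since $y_r\le\lambda_r^{1/2}$, (S.5) also gives $\|\Pi_a\hat\phi_r\|\le4\epsilon(w_{ra}v_{ra})^{1/2}$ for $a\ne r$. By Cauchy–Schwarz and (S.1),

$$\sum_a\Big\{\sum_{r\le k}|x_r|(w_{ra}v_{ra})^{1/2}\Big\}^2\le\kappa_k\sum_{r\le k}x_r^2\sum_aw_{ra}\le2\kappa_k^2 .$$

For the diagonal part,

$$0\le1-\langle\hat\phi_r,\phi_r\rangle\le\sum_{a\ne r}\|\Pi_a\hat\phi_r\|^2\le32\epsilon^2\kappa_r^2\le4\epsilon\kappa_r .$$

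Together these prove (S.4). $\square$

### S3.2 Uniform bounds for perturbed scores

For nonrandom $b\in\mathcal B_r$, let $L_b=\sum_a\langle b_a,\bar\zeta_a\rangle$, which is independent of $\xi_r$. The distribution function of $\xi_r+L_b$ is $F_{r,b}(y)=EF_r(y-L_b)$, and it is $K$-Lipschitz. Let $\hat F_{r,b}$ be its empirical version. Define

$$U_{r,b}=F_{r,b}(\xi_r+L_b),\qquad D_{r,b}=U_{r,b}-\rho_r .$$

Then $U_{r,b}$ is uniform on $[0,1]$, $ED_{r,b}=0$, and $|D_{r,b}|\le K(|L_b|+E|L_b|)$.

By (S.1), the matrix $M_{ra}=4\epsilon\tau w_{ra}$ has row and column sums at most $\delta$. Hence $|L_b|\le\delta$ and $|D_{r,b}|\le2K\delta$. Also, for $z\in\mathbb R^n$,

$$E\sup_{b\in\mathcal B_r}\Big|\sum_ue_uz_uL_b(X_u)\Big|\le\sum_a4\epsilon w_{ra}E\Big\|\sum_ue_uz_u\bar\zeta_{ua}\Big\|\le\delta\|z\|.\tag{S.6}$$

**Lemma S5.** *With high probability,*

$$\sum_{r\le m}\ \sup_{b\in\mathcal B_r}\int(\hat F_{r,b}-F_{r,b})^2\,dF_{r,b}\le C\gamma^2 .$$

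*Proof.* Fix $r$. For $z\in\mathbb R^n$ put

$$\Delta_z(y)=n^{-1}\sum_u\{1(\xi_{ur}+z_u\le y)-F_r(y-z_u)\}.$$

With $z(b)=(L_b(X_u))_{u\le n}$, we have $\hat F_{r,b}-F_{r,b}=\Delta_{z(b)}+H_b$, where $H_b(y)=(E_n-E)F_r(y-L_b)$. The constants below are taken large enough for a final union bound over $r$.

*Step 1: the term $H_b$.* For fixed $y$, (T3) and (S.6) give $E\sup_b|H_b(y)|\le C\delta/\sqrt n$. Changing one observation changes this supremum by at most $2K\delta/n$. The function $H_b$ is $2K$-Lipschitz, and $|H_b(y)|\le C/n^2$ for $|y|\ge n$ by Chebyshev's inequality. Apply (T2) on a grid of mesh $1/n$ in $[-n,n]$. With high probability,

$$\sup_{b,y}|H_b(y)|\le C\delta\sqrt{\ell/n}+C/n\le Cn^{-1/2}.$$

*Step 2: nets.* Condition on $\{\zeta_{ua}:u\le n,\ a\ne r\}$. This fixes the set of vectors $z(b)$ and leaves the law of the $\xi_{ur}$ unchanged. We can write $z_u(b)=\langle\vartheta,x_u\rangle$ with

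$$\vartheta=\big(\tau b_a/\sqrt{\delta M_{ra}}\big)_{a\ne r},\qquad x_u=\big(\sqrt{\delta M_{ra}}\,\bar\zeta_{ua}/\tau\big)_{a\ne r}.$$

Here $\|\vartheta\|\le1$ and $\|x_u\|\le\delta$. Apply (T4) on the span of the $x_u$, with the seminorm $\max_u|\langle\cdot,x_u\rangle|$. It shows that $\{z(b)\}$ has an $h$-net in the maximum norm with at most $\exp(C\delta^2\ell/h^2)$ points.

Let $h_k=2^{-k}$ for $0\le k\le k_*=\lceil\log_2\sqrt n\rceil$. For $z=z(b)$, let $z^k$ be a net point within $h_k$ of $z$, taking $z^k=0$ when $h_k\ge\delta$. Put $V_k=\Delta_{z^k}-\Delta_{z^{k-1}}$. Only levels with $h_k<\delta$ contribute. At such a level there are at most $\exp(C\delta^2\ell/h_k^2)$ pairs $(z^k,z^{k-1})$, and each has $\|z^k-z^{k-1}\|_\infty\le3h_k$.

*Step 3: increments.* Let $\sigma^2=\delta/n$. Consider functions $\psi$ on $\mathbb R$ with $\int\psi^2\le1$ and $|\psi|\le h_k/\sigma$. For a fixed pair, $\int\psi V_k$ is the centered average of the independent variables

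$$\int_{z_u^k}^{z_u^{k-1}}\psi(\xi_{ur}+s)\,ds .$$

These are bounded by $3h_k^2/\sigma$, and by Assumption 2 their second moments are at most $9Kh_k^2$. Moreover,

$$E\sup_\psi\Big|\int\psi V_k\Big|\le\Big(E\int V_k^2\Big)^{1/2}\le(3h_k/n)^{1/2}.$$

Apply (T1) with $t=C\delta^2\ell/h_k^2$, which is at least $C\ell$, and take a union bound over pairs and levels. With high probability, for all of them,

$$\sup_\psi\Big|\int\psi V_k\Big|\le C\Big\{\sqrt{h_k/n}+\delta\sqrt{\ell/n}+\frac{\delta^2\ell}{n\sigma}\Big\}\le C\sigma .$$

For a set $A$ of finite Lebesgue measure $|A|$, choose $\psi=\operatorname{sign}(V_k)1_A/\max(|A|^{1/2},\sigma/h_k)$. This gives

$$\int_A|V_k|\le C(\sigma|A|^{1/2}+\sigma^2/h_k).\tag{S.7}$$

*Step 4: level sets.* Let $A_k=\{y:|\Delta_{z^k}(y)-\Delta_0(y)|>h_k\}$, which has finite measure. Since $\Delta_{z^k}-\Delta_0=V_1+\dots+V_k$, (S.7) gives

$$h_k|A_k|\le C(\ell\sigma|A_k|^{1/2}+\sigma^2/h_k).$$

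Hence $h_k^2|A_k|\le C\ell^2\sigma^2$. By monotonicity of the indicators and the Lipschitz property of $F_r$,

$$\Delta_{z^k}(y-h_k)-2Kh_k\le\Delta_z(y)\le\Delta_{z^k}(y+h_k)+2Kh_k .$$

Let $Z_r=\sup_y|\Delta_0(y)|$ and $g=(|\Delta_z|-Z_r)_+\le1$. It follows that $|\{g>(2K+1)h_k\}|\le2|A_k|$. As $F_{r,b}$ has density at most $K$, (S.2) gives

$$\int g^2\,dF_{r,b}\le Ch_{k_*}^2+C\sum_{k\le k_*}h_k^2|A_k|\le C(1+\delta\ell^3)/n\le C/n .$$

So the $r$th term in the lemma is at most $C(Z_r^2+1/n)$.

*Step 5: summation.* The $Z_r$ are independent, because the scores at one vertex are. The inequality $P(nZ_r^2>x)\le2e^{-2x}$ (Massart, 1990) gives $E\exp(nZ_r^2)\le3$. By Markov's inequality, $\sum_{r\le m}Z_r^2\le C\gamma^2$ with high probability. $\square$

For $B\in\mathcal B$, define the vectors $G_B=(U_{r,B_r}-1/2)_{r\le m}$ and $D_B=G_B-G_0$.

**Lemma S6.** *For all $B\in\mathcal B$, $\|EG_BG_B^\top\|\le C$. For any vertices $i,j$, equal or not, with high probability*

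$$\sup_{B\in\mathcal B^i,\,B'\in\mathcal B^j}\big\|(E_n-E)G_B^iG_{B'}^{j\top}\big\|\le C\gamma .$$

*Proof. Step 1: linear sums.* For one vertex, let $\mathcal F$ consist of the centered functions $x^\top G_0$ and $x^\top D_B/\delta$, with $\|x\|\le1$ and $B\in\mathcal B$. We claim that, for each unit $z\in\mathbb R^n$ and $t\ge0$,

$$P\Big\{\sup_{f\in\mathcal F}\Big|\sum_uz_uf(X_u)\Big|>C\sqrt{m+t}\Big\}\le2e^{-t}.\tag{S.8}$$

For the functions $x^\top G_0$, this follows from (T2) and a net. For the others, the supremum equals $\|T\|$, where

$$T_r=\delta^{-1}\sup_{b\in\mathcal B_r}\Big|\sum_uz_uD_{r,b}(X_u)\Big| .$$

With independent copies $X_u'$,

$$D_{r,b}(X_u)=E\big[F_r\{\xi_{ur}+L_b(X_u)-L_b(X_u')\}-F_r(\xi_{ur})\mid X_u\big].$$

Symmetrization, Jensen's inequality, contraction and (S.6) therefore give $ET_r\le C$.

Changing the single variable $\zeta_{ua}$ changes $D_{r,b}(X_u)/\delta$ by at most $H_{ra}$, where $H_{ra}=2KM_{ra}/\delta$ for $a\ne r$ and $H_{rr}=4K$. The row and column sums of $H$ are at most $6K$, so $\|H\|\le6K$. For a unit vector $x$, the squared differences of $x^\top T$ in the independent variables $\zeta_{ua}$ thus sum to at most

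$$\sum_{u,a}z_u^2\Big(\sum_r|x_r|H_{ra}\Big)^2\le36K^2 .$$

Since $Ex^\top T\le C\sqrt m$, (T2) and a net prove (S.8). The same difference bounds, applied to one observation, give $P(|f|>s)\le2e^{-s^2/C}$ for each $f\in\mathcal F$. This proves the first assertion.

*Step 2: squares.* Let $\mathcal G=\{f+g:f\in\mathcal F^i,\ g\in\mathcal F^j\}$. It inherits (S.8) and the tail bound, with other constants. Apply (S.8), with $t=Cm\ell$, to nets of the unit vectors supported on each set of $m$ indices. There are at most $(5n)^m$ net points. So, with high probability,

$$\sum_{u\in I}h(X_u)^2\le C_1m\ell\qquad\text{for all }h\in\mathcal G\text{ and }|I|\le m .$$

On this event, fewer than $m$ observations have $h^2>C_1\ell$. Consequently $E_n(h^2-C_1\ell)_+\le C_1m\ell/n$. If $C_1$ is large, the tail bound also gives $E(h^2-C_1\ell)_+\le C/n$.

The map $s\mapsto\min(s^2,C_1\ell)$ is $C\sqrt\ell$-Lipschitz and bounded by $C_1\ell$. Use (T3), then (S.8) with $z_u=e_u/\sqrt n$, and then (T2). With high probability,

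$$\sup_{h\in\mathcal G}|(E_n-E)\min(h^2,C_1\ell)|\le C\sqrt{m\ell/n}+C\ell\sqrt{\ell/n}.$$

Hence $\sup_{h\in\mathcal G}|(E_n-E)h^2|\le C\ell\gamma$. By polarization, $|(E_n-E)fg|\le C\ell\gamma$ for all $f\in\mathcal F^i$ and $g\in\mathcal F^j$.

*Step 3.* Expand $(G_0^i+D_B^i)(G_0^j+D_{B'}^j)^\top$. The term without $D$ contributes at most $C\gamma$, by (T5). The other three contribute at most $C\delta\ell\gamma\le C\gamma$, by Step 2 and (S.2). $\square$

### S3.3 The effect on the population correlations

For $A\subseteq\mathbb N$, let $Q_A$ be the coordinate projection onto $A$, and let $E^A$ integrate out $\{\eta_s^i:s\in A\}$. Write $\|f\|_2=(Ef^2)^{1/2}$.

**Lemma S7.** *Let $i\ne j$, and let $f$ be a centered, square-integrable function of $X^i$. For any finite partition $\mathcal A$ of $\mathbb N$,*

$$\|E(f\mid X^j)\|_2\le\sum_{A\in\mathcal A}\|Q_A\mathbf c\|\,\|f-E^Af\|_2 .$$

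*Proof.* Up to null sets, $X^i$ and $(\eta_s^i)_s$ generate the same $\sigma$-field, and likewise for $j$. We use the chaos expansion (Janson, 1997, Chapter 4). It represents $f$ by symmetric tensors $f_k$ of orders $k\ge1$, with $\|f\|_2^2=\sum_k\|f_k\|^2$. In this representation, $E(f\mid X^j)$ has tensors $(\mathbf c^\top)^{\otimes k}f_k$, and $E^Af$ has tensors $(I-Q_A)^{\otimes k}f_k$.

Since $\|\mathbf c\|\le1$,

$$\|(\mathbf c^\top)^{\otimes k}f_k\|\le\|(\mathbf c^\top\otimes I^{\otimes(k-1)})f_k\|\le\sum_A\|Q_A\mathbf c\|\,\|(Q_A\otimes I^{\otimes(k-1)})f_k\| .$$

The projection $Q_A\otimes I^{\otimes(k-1)}$ annihilates $(I-Q_A)^{\otimes k}f_k$. So the last norm is at most $\|f_k-(I-Q_A)^{\otimes k}f_k\|$. Minkowski's inequality over $k$ completes the proof. $\square$

We apply the lemma to the partition

$$I_0=\{1\},\qquad I_k=\{r\le m:2^{k-1}<r\le2^k\}\quad(1\le k\le\lceil\log_2m\rceil),\qquad I_*=\{r>m\}.$$

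Assumption 1 gives

$$\|Q_{I_k}\mathbf c\|\le C2^{-k\beta},\qquad\|Q_{I_*}\mathbf c\|\le Km^{-\beta}.\tag{S.9}$$

For nonrandom $B$ and $B'$, put $S(B,B')=12EG_B^iG_{B'}^{j\top}$. Then $S(0,0)=S$, and $\|S(B,B')\|\le C$ by Lemma S6.

**Lemma S8.** *If $i\ne j$, and $B\in\mathcal B^i$ and $B'\in\mathcal B^j$ satisfy (S.3) for all $k\le m$, then*

$$\|S(B,B')-S\|\le C(\gamma+\epsilon\Gamma_m+m^{-\beta}).$$

*Proof.* Let $f=x^\top D_B^i$ with $\|x\|=1$, and let $a\le m$. For $r\ne a$, $D_{r,B_r}$ is $K\|b_{ra}\|$-Lipschitz in $\bar\zeta_a$, whose variance is at most 1. For $r=a$,

$$\|D_{a,B_a}\|_2\le2K\sum_{a'}\|b_{aa'}\|\le16K\epsilon\kappa_a .$$

Therefore

$$\|f-E^{\{a\}}f\|_2\le K\sum_r|x_r|\|b_{ra}\|+16K\epsilon\kappa_a|x_a| .$$

Apply the Efron–Stein inequality conditionally on the coordinates outside $I_k$, and use (S.3). This gives

$$\|f-E^{I_k}f\|_2\le C(2^{k/2}\gamma+\epsilon\kappa_{2^k\wedge m}).$$

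Also $\|f-E^{I_*}f\|_2\le\|f\|_2\le C$ by Lemma S6. Lemma S7 and (S.9) now yield

$$\|E(f\mid X^j)\|_2\le C\Big\{\gamma\sum_{k\le\lceil\log_2m\rceil}2^{k(1/2-\beta)}+\epsilon\Gamma_m+m^{-\beta}\Big\}.$$

If $\beta>1/2$, the first term is at most $C\gamma$. If $\beta\le1/2$, it is at most $C\ell\gamma m^{1/2-\beta}\le Cm^{-\beta}$, because $m\ell^4\le\sqrt n$ by (4.1). The same bound holds with $i$ and $j$ exchanged.

Finally, for unit vectors $x$ and $y$,

$$x^\top\{S(B,B')-S\}y/12=E\{(x^\top D_B^i)(y^\top G_{B'}^j)\}+E\{(x^\top G_0^i)(y^\top D_{B'}^j)\}.$$

Condition on $X^j$ in the first term and on $X^i$ in the second. Then apply Cauchy–Schwarz and the first assertion of Lemma S6. $\square$

### S3.4 Completion of the proof

Intersect $\Omega$ with the events of Lemmas S5 and S6 for all vertices and pairs. The intersection has the probability stated in Theorem 2. Those lemmas are uniform over $\mathcal B$, and Lemma S8 is deterministic, so all of them apply at the random $\hat B^i$ of Lemma S4.

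Let $\mathbf G^i$ be the $n\times m$ matrix with rows $G^i_{\hat B^i}(X_u)^\top$. By Lemma S4, the $\hat\rho_{ur}$ are the scaled midranks of $\xi_{ur}+L_{\hat B_r}(X_u)$. Lemmas S1 and S5 therefore give $\|\hat{\mathbf G}^i-\mathbf G^i\|_F\le C\gamma\sqrt n$. Lemma S6 gives $\|\mathbf G^i\|\le C\sqrt n$. Using Lemma S6 once more, for all $i$ and $j$,

$$\big\|12n^{-1}\hat{\mathbf G}^{i\top}\hat{\mathbf G}^j-S(\hat B^i,\hat B^j)\big\|\le C\gamma .$$

For $i=j$, the matrix $S(B,B)$ has unit diagonal. So every $\hat\rho_r^i$ has sample variance within $C\gamma$ of $1/12$, and $\gamma$ is small when $c_0$ is. After normalizing, $\|\hat S-S(\hat B^i,\hat B^j)\|\le C\gamma$. For $i\ne j$, we conclude that $\|\hat S\|\le C$ and, by Lemma S8,

$$\|\hat S-S\|\le C(\gamma+\epsilon\Gamma_m+m^{-\beta}).$$

By (S.4) and (S.9),

$$\|(\hat\Psi_i-\Psi_i)\mathbf c_m\|\le\sum_k\|(\hat\Psi_i-\Psi_i)Q_{I_k}\|\,\|Q_{I_k}\mathbf c\|\le C\epsilon\Gamma_m,$$

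and likewise for $j$. Since $\Gamma_m\ge1$, Lemma S2 gives (4.2). $\square$

## S4 Remaining proofs

**Proof of Corollary 1.** In case 1, take $q=4\ell$ and $\tau=eKq^\theta$. In case 2, take $\tau=n^{(1+d')/q}$ with $d'$ slightly larger than $d$. In both cases $\nu_4$ is bounded, (4.1) holds for large $n$, and $np\kappa_m(\nu_q/\tau)^q\to0$.

If $\beta>1$, then $\Gamma_m\le C$. If $\beta\le1$, then $\Gamma_m\le Cm^{1-\beta}\ell^2$, so that $\Gamma_m\sqrt{\ell/n}\le Cm^{-\beta}$ by (4.1). It remains to note that

$$\sqrt{\log n/n}\le Cn^{-\beta/(2\beta+1)}\le C(\sqrt{m/n}+m^{-\beta}).\qquad\square$$

**Proof of Theorem 3.** We use Theorem 2.5 of Tsybakov (2009). Suppose $P_0,\dots,P_L$, with $L\ge2$, have parameters at mutual distance at least $2s$. Suppose also that each sample Kullback–Leibler divergence from $P_0$ is at most $(\log L)/10$. Then every estimator errs by at least $s$, under one of these laws, with probability at least a positive absolute constant.

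Let $P_0$ have independent vertices. Each alternative has one correlated pair $(1,j)$, and $R_{1j}$ has rank one and norm $x\le1/12$. Then

$$\Theta_{1j}=-R_{1j}/(1-x^2),\qquad\|\Theta\|_1=1/(1-x)\le2,$$

and the sample divergence is $-(n/2)\log(1-x^2)\le nx^2$. Within each family below $x$ is constant, so the separation for $\Theta$ is at least that for $R$.

For the first family, let $k=\lfloor n^{1/(2\beta+1)}\rfloor\ge8$, and take $c_{1t}^{12}=\pm1/(12\sqrt n)$ for $t\le k$. Then $x=\sqrt{k/n}/12\le k^{-\beta}$ and $\sum_t|c_{1t}^{12}|\le1$, so these laws lie in $\mathcal P$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{k/8}$ sign vectors at mutual Hamming distance at least $k/8$. The separation is at least $x/\sqrt2$, and the divergences are at most $k/144\le(k\log2)/80$. This gives the term $n^{-\beta/(2\beta+1)}$, which dominates when $p=2$.

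For $p\ge3$, take $c_{11}^{1j}=x=\sqrt{\log p/n}/12$ for a single $j\in\{2,\dots,p\}$. The separation is $x$, and the divergences are at most $(\log p)/144\le\{\log(p-1)\}/10$. This gives the second term of $r_n$. $\square$

**Proof of Theorem 4.** The projection $\hat P$ commutes with $\hat R$, and $\hat R(I-\hat P)=I-\hat P$. Hence $A=\hat P\Theta\hat P+I-\hat P$ satisfies

$$\hat RA-I=\hat P(\hat R-R)\Theta\hat P,$$

whose $\|\cdot\|_{\max}$-norm is at most $Mb_n\le t_n$. So $A$ is feasible, and $\|\hat\Theta\|_1\le\|A\|_1\le2M$. Now

$$\hat\Theta-\Theta=\Theta\{(R-\hat R)\hat\Theta+\hat R\hat\Theta-I\}.$$

Since $\Theta$ is self-adjoint, this gives $\|\hat\Theta-\Theta\|_{\max}\le M(2Mb_n+t_n)\le3Mt_n$. Under the condition on $s_n$, we then have $\|\hat\Theta_{ij}\|\le s_n$ for non-edges and $\|\hat\Theta_{ij}\|>s_n$ for edges. $\square$

**Proof of Proposition 1.** Fix the normal scores, with $R_{12}=\phi_1^1\otimes\phi_1^2/2$. Put $U=\Phi(\eta_1^1)$, $V=\Phi(\eta_1^2)$ and $g(U)=E(V\mid U)$. The function $g$ is strictly increasing. Let $h$ be continuous on $[0,1]$, with $h(0)=0$ and slope $\alpha_k\in[0,1]$ on $[1-2^{1-k},1-2^{-k}]$, where $\alpha_1=1$. Let $\xi_1^1$ be the standardized version of $h(U)$, and let all other scores equal their normal scores. The statistic

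$$T_n=\big|\langle\hat\phi_1^1,R_{12}\hat\phi_1^2\rangle-\hat c_{11}^{12}\big|$$

is at most $\|\hat R_{12}-R_{12}\|$. It depends neither on $m$ nor on the signs of the eigenfunctions.

Each vertex has infinitely many independent normal scores. Its centered Gram matrix therefore has a density on the symmetric operators on $\{x\in\mathbb R^n:\sum_ux_u=0\}$. So, for $n\ge3$, almost surely the leading eigenvalue is simple and the leading estimated scores have no ties. For fixed $n$, $T_n$ is thus almost surely continuous under uniform perturbations of $h$.

Suppose $\alpha_1,\dots,\alpha_k$ are positive and the later slopes are zero, so that $h$ is constant on $[1-2^{-k},1]$. Then $\bar g(U)=E\{g(U)\mid h(U)\}$ is nondecreasing in $U$, and

$$\operatorname{cov}\{U,\bar g(U)\}<\operatorname{cov}\{U,g(U)\}=\operatorname{cov}(U,V).$$

Choose signs so that $\hat\phi_1^i\to\phi_1^i$ in probability. The proof of Theorem 1, applied to the second vertex, gives $E_n(\hat\rho_1^2-V)^2=o_P(1)$. Given the data at the first vertex, the $\hat\rho_{u1}^1$ are fixed, and the $V_u$ are independent with means $\bar g(U_u)$. By the rearrangement inequality,

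$$\operatorname{cov}_n(\hat\rho_1^1,\hat\rho_1^2)=E_n\{(\hat\rho_1^1-1/2)\bar g(U)\}+o_P(1)\le\operatorname{cov}\{U,\bar g(U)\}+o_P(1).$$

Both sample variances tend to $1/12$. By (2.1), $T_n\ge d_k+o_P(1)$ for some $d_k>0$. We can therefore choose $n_k>n_{k-1}$ with

$$P(T_{n_k}>a_{n_k})>1-1/k .$$

By continuity and Fatou's lemma, this inequality persists whenever all later slopes lie below some positive number. Choose $\alpha_{k+1}>0$ below the numbers obtained at stages $1,\dots,k$, and continue. The final $h$ is strictly increasing, so $(X^1,X^2)$ is copula Gaussian, and the inequality holds for every $k$. $\square$
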